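# Sharp Scaling Laws for In-Context Learning on Manifolds: From Kernel Methods to Bayes-Optimal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can implement kernel regression in context and thereby attain the minimax rate for Hölder functions on a manifold. That rate requires no pretraining, so it does not measure what pretraining is worth. We determine, up to logarithmic factors, the minimax gap between a pretrained model and the Bayes-optimal predictor, jointly in the prompt length, the number of training tasks and the model size. For a task family of finite intrinsic dimension, the law has three regimes. In the last one, the task dimension disappears from the data and model exponents, which depend only on the smoothness and the dimension of the input manifold. These limiting exponents hold for every task distribution. Without task structure, however, exponentially many tasks are necessary and sufficient to improve on the kernel rate. One three-block transformer estimator attains the upper bounds without knowing the manifold or the task family, and the lower bounds hold for all learners. The main tool is a construction in which attention heads perform multilevel Monte Carlo integration over tasks.

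## 1 Introduction

In in-context learning (ICL), a model is pretrained on $\Gamma$ tasks and then solves a new task from $n$ examples without changing its weights. Shen et al. (2026a) studied ICL of $\alpha$-Hölder functions on a $d$-dimensional manifold. They showed that a transformer can compute the Nadaraya–Watson estimator exactly, and obtained the rate $n^{-2\alpha/(2\alpha+d)}$, up to logarithms, for large $\Gamma$. Later work reduced the required $\Gamma$ and allowed higher smoothness and richer geometry (Ching et al., 2026; Seo and Kim, 2026).

In these results, pretraining recovers the performance of an estimator that could have been written down beforehand. But pretraining can also learn the task distribution, and its ideal outcome is the Bayes predictor for that distribution. The excess risk over this predictor, called the *Bayes gap*, is the reducible loss that a scaling law describes. Upper bounds that use cross-task information are known (Shi et al., 2026; Wakayama and Suzuki, 2026). To our knowledge, the true order of the gap for nonparametric tasks was open.

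We determine this order. Put
$$q=\frac d\alpha,\qquad r=\frac{2}{2+q}=\frac{2\alpha}{2\alpha+d}.$$
Suppose that $\alpha\le1$, $d\ge2\alpha$, and the tasks lie in an unknown family of intrinsic dimension $p$. For models of size $P$, the minimax Bayes gap is, up to logarithmic factors,
$$\Psi=\min\left\{n^{-r},\ \ (n\Gamma)^{-\frac2{2+q+p}}+P^{-\frac2{q+p}},\ \ \Big(\frac{n^{p/2}}{n\Gamma}\Big)^{r}+\Big(\frac{n^{p/2}}P\Big)^{\frac2q}\right\}.\tag{1}$$
When the model size is unrestricted, this gives three regimes.

| Number of tasks | Minimax Bayes gap | Interpretation |
|---|---|---|
| $\Gamma\le n^{p/(2+q)}$ | $n^{-2/(2+q)}$ | Kernel regression on the prompt is optimal. |
| $n^{p/(2+q)}\le\Gamma\le n^{(p+q)/2}$ | $(n\Gamma)^{-2/(2+q+p)}$ | Tasks and inputs are resolved together. |
| $\Gamma\ge n^{(p+q)/2}$ | $(n^{1-p/2}\Gamma)^{-2/(2+q)}$ | The whole family costs as much as $n^{p/2}$ tasks. |

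Our results have three further consequences.

- **The Input Manifold Sets the Limiting Exponents.** For fixed $n$ and *every* task distribution, even an infinite-dimensional one, the gap is at most of order $\Gamma^{-2\alpha/(2\alpha+d)}+P^{-2\alpha/d}$, up to logarithms. These exponents are independent of $n$, although a prompt has dimension of order $nd$.
- **Unstructured Tasks Have an Exponential Threshold.** Over all task distributions, improving on the kernel rate takes $\exp(\Theta(n^{d/(2\alpha+d)}))$ tasks.
- **Learned Kernels Do Not Suffice.** For some $p$-dimensional family, every predictor that is linear in the prompt labels has gap at least of order $n^{-2/(2+\min(p,q))}$, however it is pretrained.

**Organization.** Sections 2 and 3 give the setting, and Section 4 constructs the transformer. Section 5 states the results, and Section 6 assembles the upper bound. Sections 7 and 8 discuss related work and limitations. The appendices contain the remaining proofs.

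**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(\rho_{\mathbf x})$ norm, and $\mu[\psi]=\int\psi\,d\mu$. Throughout, $\Lambda=\log(3nD\Gamma)$, where $D$ is the ambient dimension. Constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $d,\alpha,L,R,C_{\mathcal M}$ and, where relevant, $p,C_p$.

## 2 Preliminaries

**Manifolds and Hölder Functions.** Let $\mathcal M\subset[-1,1]^D$ be a compact $d$-dimensional submanifold. For $\alpha\in(0,1]$ and $L,R>0$, let
$$\mathcal F=\{f:\mathcal M\to[-R,R]\ :\ |f(\mathbf x)-f(\mathbf x')|\le L|\mathbf x-\mathbf x'|^\alpha\}.$$
Using geodesic distance instead affects only the constants.

**Attention and Transformer Blocks.** An attention head adds $\sum_j\sigma(\langle Qh_i,Kh_j\rangle)Vh_j$ to token $h_i$. Here $\sigma$ is ReLU or softmax over $j$, and a mask specifies which $j$ enter the sum. A block consists of several such heads, followed by a residual tokenwise ReLU network. Like Shen et al. (2026a), we use both kinds of attention.

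## 3 In-Context Regression on Manifolds

**Problem Setup.** A task $f$ is drawn from an unknown distribution $\rho$ on $\mathcal F$. Its examples are
$$y_i=f(\mathbf x_i)+\xi_i,\qquad \mathbf x_i\sim\rho_{\mathbf x},\quad \xi_i\sim N(0,1),$$
with all draws independent. Any other known positive noise variance reduces to this case by rescaling.

A predictor $\mathrm T$ maps a context $\mathfrak s=(\mathbf x_i,y_i)_{i\le n}$ to a function $\mathrm T(\mathfrak s)$ of the query. Its risk is $\mathcal R(\mathrm T)=\mathbb E\|\mathrm T(\mathfrak s)-f\|^2$. For a function $g$ and a finite measure $\nu$ on functions, define
$$\varphi_g(\mathfrak s)=\prod_{i\le n}\frac{e^{-(y_i-g(\mathbf x_i))^2/2}}{\sqrt{2\pi}},\qquad \varphi_\nu=\int\varphi_g\,d\nu(g),\qquad \mathrm B_\nu(\mathfrak s)=\frac{\int g\,\varphi_g(\mathfrak s)\,d\nu(g)}{\varphi_\nu(\mathfrak s)}.$$
The Bayes predictor is $\mathrm B_\rho$, and the Bayes gap is
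$$\mathcal E(\mathrm T)=\mathcal R(\mathrm T)-\mathcal R(\mathrm B_\rho)=\mathbb E\|\mathrm T(\mathfrak s)-\mathrm B_\rho(\mathfrak s)\|^2 .$$

The training set $\mathfrak S$ comes from $\Gamma$ independent tasks $f^\gamma\sim\rho$. Each supplies $2n$ examples: a context $\mathfrak s^\gamma$ and $n$ labelled queries. A *$P$-bit learner* is any possibly randomized map from $\mathfrak S$ into a fixed family of at most $2^P$ predictors. Here $P$ is a positive integer, or $P=\infty$ for no restriction.

**Task Complexity.** Let $N(u)$ be the least number of disjoint Borel sets, called *cells*, of $\|\cdot\|$-diameter at most $u$ whose union has $\rho$-measure one. With $c_0=e^{4R^2}$, define the *effective number of tasks*
$$K_n=\inf_{u>0}N(u)\,e^{c_0nu^2}.$$
Given $p>0$ and $C_p\ge1$, let $\mathcal P_p$ be the set of all $\rho$ with $N(u)\le C_pu^{-p}$ for $0<u\le1$. This is the notion of task dimension used by Shi et al. (2026).

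## 4 Bridging Attention to Bayes Prediction

For a list of labelled points, the Nadaraya–Watson estimator is
$$\mathcal K_h(\mathfrak s)(\mathbf x)=\frac{\sum_ie^{-|\mathbf x-\mathbf x_i|^2/h^2}y_i}{\sum_ie^{-|\mathbf x-\mathbf x_i|^2/h^2}}.$$
For finitely supported $\nu$, the predictor $\mathrm B_\nu$ has the same form, with tasks in place of inputs. Our network uses both kinds of smoothing.

**Transformer Network Class.** Let $\mathbb G=e^{-\Lambda}\mathbb Z$ and $h_0=e^{-2\Lambda}$.

- A *memory token* is a pair $(\mathbf z,\zeta)\in[-1,1]^D\times[-R,R]$ with coordinates in $\mathbb G$.
- A *stored task* is the function $g$ obtained by applying $\mathcal K_{h_0}$ to a nonempty list of memory tokens.
- A *dictionary* is a nonempty finite sum $\nu=\sum_ke^{\beta_k}\delta_{g_k}$, where the $g_k$ are stored tasks and $\beta_k\in\mathbb G\cap[-2\Lambda,0]$.

A parameter is a list of dictionaries $\theta=(\nu_0,\dots,\nu_{2J})$ with $0\le J\le\Lambda$. Its size $|\theta|$ is its total number of memory tokens, and $\Theta_P=\{\theta:|\theta|\le\min(P,n\Gamma)\}$.

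Let $\Pi_I$ be the projection onto an interval $I$. Set $h=n^{-1/(2\alpha+d)}$, $\tau=\Lambda n^{-r/2}$ and $\bar{\mathcal K}=\Pi_{[-R,R]}\mathcal K_h(\mathfrak s)$. Pointwise in the query, define
$$t_\theta(\mathfrak s)=\Pi_{[-R,R]}\sum_{l=0}^{2J}(-1)^l\,\mathrm B_{\nu_l}(\mathfrak s),\qquad \mathrm T_\theta(\mathfrak s)=\Pi_{[\bar{\mathcal K}-\tau,\ \bar{\mathcal K}+\tau]}\,t_\theta(\mathfrak s).$$
The second projection limits the error on tasks that pretraining has missed.

**Lemma 1.** *A three-block transformer with a trainable prefix and $O(D|\theta|)$ nonzero parameters computes $\mathrm T_\theta$ exactly. At most $e^{CD\Lambda k}$ parameters $\theta$ have size $k$.*

*Proof.* Embed each example and memory token as $(\mathbf x,|\mathbf x|^2,y,1,\mathbf 0)$, where the zeros are workspace. Embed the query in the same way with $y=0$. The prefix contains the memory tokens and one slot token $(\mathbf 0,0,\beta_k,1,\mathbf 0)$ per stored task.

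In block 1, softmax head $k$ lets the examples and the query attend to the memory tokens of $g_k$. It has score $(2\langle\mathbf x,\mathbf z\rangle-|\mathbf z|^2)/h_0^2$ and value $\zeta$, and writes $g_k(\mathbf x)$ into workspace coordinate $k$. A similar head writes $\mathcal K_h(\mathfrak s)(\mathbf x)$ into the query token.

In block 2, two ReLU heads let slot $k$ attend to the examples with scores $\pm z_i$ and values $\mp z_i/2$, where $z_i=y_i-g_k(\mathbf x_i)$. They change $\beta_k$ to $\beta_k-\frac12\sum_iz_i^2$. A third head copies $g_k(\mathbf x)$ from the query into the slot.

In block 3, softmax head $l$ lets the query attend to the slots of $\nu_l$, with the updated $\beta_k$ as scores and $(-1)^lg_k(\mathbf x)$ as values. A constant-size ReLU network then applies the projections.

For the count, specify each memory token, the log weight of its task, and whether it starts a new task or dictionary. This takes $O(D\Lambda)$ bits per token. ∎

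**Training.** Let $\mathcal L^\gamma(g)=\sum_{i=n+1}^{2n}(y_i^\gamma-g(\mathbf x_i^\gamma))^2$ be the query loss on task $\gamma$. We take $\hat{\mathrm T}=\mathrm T_{\hat\theta}$, where
$$\hat\theta\in\arg\min_{\theta\in\Theta_P}\ \sum_{\gamma=1}^\Gamma\max\Big\{\mathcal L^\gamma(t_\theta(\mathfrak s^\gamma)),\ \max_l\min_{g\in\operatorname{supp}\nu_l}\mathcal L^\gamma(g)-\Lambda^2\Big\}+D\Lambda^3|\theta|.\tag{2}$$
This is least squares with a size penalty and an auxiliary term. The auxiliary term asks every dictionary to contain a task that fits the queries up to a margin. By Lemma 1, (2) is an $O(D\Lambda P)$-bit learner. It uses $d,\alpha,R$, but not $\mathcal M,\rho_{\mathbf x},L,p$ or $\rho$.

## 5 Sharp Generalization Error Bounds for ICL

**Assumption 1.** The distribution $\rho_{\mathbf x}$ is supported on $\mathcal M$, and $C_{\mathcal M}^{-1}a^d\le\rho_{\mathbf x}(B(\mathbf x,a))\le C_{\mathcal M}a^d$ for all $\mathbf x\in\mathcal M$ and $0<a\le1$.

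**Assumption 2.** The distribution $\rho$ is a Borel probability measure on $\mathcal F$, and $d\ge2\alpha$.

The uniform distribution satisfies Assumption 1. The condition $d\ge2\alpha$, that is $q\ge2$, is automatic when $d\ge2$. Both assumptions are in force from now on. Define
$$\Phi(K)=\Big(\frac K{n\Gamma}\Big)^r+\Big(\frac KP\Big)^{2/q}.$$
This is the error of learning $K$ unrelated Hölder functions that share $n\Gamma$ examples and $P$ parameters equally.

**Theorem 1 (Every task distribution).** *For all $\rho,n,\Gamma,P$,*
$$\mathbb E\,\mathcal E(\hat{\mathrm T})\le CD\Lambda^8\min\Big\{n^{-r},\ \inf_{u\ge n^{-1/2}}\big[u^2+\Phi(N(u))\big],\ \Phi(K_n)\Big\}.$$
*The first two bounds also hold for $\mathbb E\,\mathcal R(\hat{\mathrm T})$.*

The third bound contains no discretization error. A continuum of tasks therefore costs no more than $K_n$ tasks, however small the target gap is.

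**Theorem 2 (Scaling law).** *Let $\Psi$ be given by (1). For all $n,\Gamma,P$,*
$$\sup_{\rho\in\mathcal P_p}\mathbb E\,\mathcal E(\hat{\mathrm T})\le CD\Lambda^8\,\Psi,\qquad\inf_{\tilde{\mathrm T}}\sup_{\rho\in\mathcal P_p}\mathbb E\,\mathcal E(\tilde{\mathrm T})\ge c\Lambda^{-p/q}\,\Psi.$$
*The infimum is over all $P$-bit learners, which may know $\mathcal M$, $\rho_{\mathbf x}$ and $p$.*

Multiplying $P$ by $O(D\Lambda)$ changes $\Psi$ by a factor $O(D\Lambda)$. For fixed $D$, the bounds thus match up to logarithms whether size is measured in tokens or bits.

**Theorem 3 (No task structure).** *Let suprema range over all distributions on $\mathcal F$.*

*(i) If $\min(\Gamma,P)\le\exp(cn^{1-r})$, every $P$-bit learner has $\sup_\rho\mathbb E\,\mathcal E\ge cn^{-r}$.*

*(ii) For all $n,\Gamma,P$,*
$$\sup_\rho\mathbb E\,\mathcal E(\hat{\mathrm T})\le CD\Lambda^8e^{Cn^{1-r}}\big(\Gamma^{-r}+P^{-2/q}\big),$$
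*while every $P$-bit learner has $\sup_\rho\mathbb E\,\mathcal E\ge c\min\{n^{-r},\Phi(1)\}$.*

Finally, call $\mathrm T$ a *kernel predictor* if $\mathrm T(\mathfrak s)(\mathbf x)=\sum_iw_i(\mathbf x,\mathbf x_1,\dots,\mathbf x_n)y_i$ for some weights $w_i$. This includes Nadaraya–Watson, local polynomial and kernel ridge estimators with any pretrained kernel.

**Proposition 1.** *For all sufficiently large $n$, there is $\rho\in\mathcal P_p$ under which every kernel predictor has $\mathcal E(\mathrm T)\ge cn^{-2/(2+\min(p,q))}$.*

## 6 Roadmap for the Proof of Theorem 1

We may assume that $\Lambda$ exceeds any given constant. Otherwise $n\Gamma$ is bounded, and the theorem follows from $\mathcal R(\hat{\mathrm T})\le4R^2$. This convention applies to Propositions 2 and 3 and to Appendix A.

Write $\operatorname{dist}(f,\nu)=\min_{g\in\operatorname{supp}\nu}\|g-f\|$ and $\operatorname{dist}_\theta(f)=\max_l\operatorname{dist}(f,\nu_l)$.

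**Approximation Error.** One dictionary suffices down to accuracy about $n^{-1/2}$. Below that scale, we store many tasks coarsely and a few tasks finely, and let pairs of heads estimate the differences between resolutions.

**Proposition 2.** *Let $N(u)\le e^\Lambda$ and $(n\Gamma)^{-1/q}\le\varepsilon\le1$.*

*(i) Some $\theta$ satisfies $|\theta|\lesssim N(u)\varepsilon^{-q}$, $\operatorname{dist}_\theta(f)\lesssim u+\varepsilon$ almost surely, and $\mathcal R(t_\theta)\lesssim u^2+\varepsilon^2+\Lambda/n$.*

*(ii) Suppose also that $K=N(u)e^{c_0nu^2}\le e^\Lambda$ and $\varepsilon\le c_*(n\Lambda)^{-1/2}$, where $c_*$ is a small constant. Then some $\theta$ satisfies $|\theta|\lesssim\Lambda K\varepsilon^{-q}$, $\operatorname{dist}_\theta(f)^2\lesssim\Lambda/n$ almost surely, and $\mathcal E(t_\theta)\lesssim\Lambda^4\varepsilon^2$.*

**Statistical Error.** There are only $\Gamma$ independent tasks, so a standard bound would give $|\theta|/\Gamma$. The next result gains a factor $n$.

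**Proposition 3.** *Let $\theta^*\in\Theta_P$ and $0<u\le\bar u$, with $\operatorname{dist}_{\theta^*}(f)\le\bar u$ almost surely. Either let $\bar f=f$, or let $\bar f=\mathrm B_\rho(\mathfrak s)$ and assume $N(u)\le e^\Lambda$ and $nu^2\le\Lambda$. Then*
$$\mathbb E\|\hat{\mathrm T}(\mathfrak s)-\bar f\|^2\lesssim\Lambda^3\Big[\Xi+\Big(\frac{N(u)}{n\Gamma}\Big)^r\Big],$$
*where*
$$\Xi=\mathbb E\|t_{\theta^*}(\mathfrak s)-\bar f\|^2+\frac{D\Lambda^3|\theta^*|}{n\Gamma}+\bar u^2\,\mathbf 1\{n\bar u^2>\Lambda^{3/2}\}.$$

**Putting the Errors Together.** The first bound of Theorem 1 follows from Lemma 4 in Appendix A.

For the second bound, fix $u\ge n^{-1/2}$ and put $K=N(u)$. For the third, choose $u$ with $K=N(u)e^{c_0nu^2}\le2K_n$. In either case we may assume $\Phi(K)<\Lambda^{-2}$, since the claim is otherwise trivial. In particular $K\le n\Gamma$.

Set $\varepsilon^2=C\Lambda\Phi(K)$ with $C$ large, so that $(n\Gamma)^{-1/q}\le\varepsilon\le1$. Since $q\ge2$ and $rq/2=1-r$, the parameters from Proposition 2 satisfy
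$$|\theta|\le K\Phi(K)^{-q/2}\le\min\{P,\ n\Gamma\,\Phi(K)\}.$$
They therefore belong to $\Theta_P$. Proposition 2(i) and Proposition 3 with $\bar f=f$ give
$$\mathbb E\,\mathcal R(\hat{\mathrm T})\lesssim\Lambda^3(u^2+\Lambda/n)+D\Lambda^6\Phi(K).\tag{3}$$
This proves the second bound.

For the third bound, $K\le n\Gamma$ implies $nu^2\le\Lambda$. If $\varepsilon>c_*(n\Lambda)^{-1/2}$, then $u^2+\Lambda/n\lesssim\Lambda^2\varepsilon^2$, and (3) suffices. Otherwise, apply Proposition 2(ii) and Proposition 3 with $\bar f=\mathrm B_\rho(\mathfrak s)$. The indicator vanishes, and
$$\mathbb E\,\mathcal E(\hat{\mathrm T})\lesssim\Lambda^7\varepsilon^2+D\Lambda^6\Phi(K)\lesssim D\Lambda^8\Phi(K_n).\qquad∎$$

## 7 Related Works

Kim et al. (2024), Shen et al. (2026a), Ching et al. (2026) and Seo and Kim (2026) prove that pretrained transformers attain single-task minimax rates, in some cases up to logarithms. Theorem 3 identifies how long the kernel rate remains optimal relative to the Bayes predictor. Shen et al. (2026b) study kernels learned across tasks, and Proposition 1 limits what that mechanism can achieve on general task families. Sharma and Kaplan (2022) and Havrilla and Liao (2024) relate single-task scaling exponents to intrinsic dimension.

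The closest work is Shi et al. (2026). They introduced a two-level softmax scheme that identifies a task among stored functions and evaluates those functions from anchor points. Each of our dictionaries is a version of that scheme. For noiseless labels and one query per task, they bound the risk of a dense transformer by
$$n^{-1/3}+(n^2/\Gamma)^{2/(2+p+3q)},$$
up to logarithms. With $P=\infty$, Theorem 1 gives
$$n^{-1}+(n\Gamma)^{-2/(2+p+q)}.$$
Under our two assumptions, this risk bound also applies to their data: split each training prompt in half, use half of the test context, and add Gaussian noise to the labels. They do not treat the Bayes gap or the third regime.

The Bayesian view of ICL appears in Xie et al. (2022) and Müller et al. (2022). Raventós et al. (2023) compare trained transformers with posterior means over finitely many tasks. Wakayama and Suzuki (2026), whose term "Bayes gap" we use, bound a length-averaged gap under a Hölder condition on the Bayes predictor itself, with an exponent involving the ambient dimension. We impose no such condition.

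Our proofs adapt several known tools. Multilevel Monte Carlo is due to Heinrich (2001) and Giles (2008), and Scheichl et al. (2017) applied it to posterior ratios. Inequality (5) is a stratified form of a bound in Agapiou et al. (2017). The role of $q\ge2$ parallels entropy bounds for convex hulls (Carl et al., 1999). The exponential-moment argument follows Barron and Cover (1991). Proposition 1 uses the classical principle that linear estimators cannot exploit nonconvexity (Donoho et al., 1990).

## 8 Conclusion and Discussion

**Conclusion.** We identified the minimax Bayes gap of in-context regression on manifolds, up to logarithms. For a $p$-dimensional task family, reaching a gap $\varepsilon^2$ well below the kernel rate takes about $K\varepsilon^{-d/\alpha}$ parameters and $K\varepsilon^{-2-d/\alpha}$ training examples, where $K=\min(1/\varepsilon,\sqrt n)^p$. A transformer attains both requirements at once.

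**Discussion.** We assume Gaussian noise of known variance, $\alpha\le1$, $d\ge2\alpha$, and $n$ queries per training task. The upper bounds concern a global minimizer over a structured transformer class, and we do not show that gradient descent finds it. The logarithmic factors are not optimized. The sharp laws for smoother tasks and for noiseless labels are left open.

## Appendix A. Fundamental Lemmas

Integrals of likelihoods are taken against $(\rho_{\mathbf x}\otimes dy)^n$. For $f,g$ bounded by $R$, Gaussian integration gives
$$\int\sqrt{\varphi_f\varphi_g}=\big(\mathbb E_{\mathbf x}e^{-(f-g)^2/8}\big)^n\le e^{-cn\|f-g\|^2},\qquad\int\frac{\varphi_f^2}{\varphi_g}=\big(\mathbb E_{\mathbf x}e^{(f-g)^2}\big)^n\le e^{c_0n\|f-g\|^2}.\tag{4}$$

**Lemma 2 (Storage).** *For $(n\Gamma)^{-1/q}\le\varepsilon\le1$, there is a measurable map $Q_\varepsilon$ from $\mathcal F$ to stored tasks with $O(\varepsilon^{-q})$ tokens such that $\|Q_\varepsilon f-f\|_{L^\infty(\mathcal M)}\lesssim\varepsilon$.*

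*Proof.* Put $a=\varepsilon^{1/\alpha}\ge1/(n\Gamma)\ge\sqrt De^{-\Lambda}$. A maximal $a$-separated subset of $\mathcal M$ has $O(a^{-d})$ points. Round these points, and the values of $f$ at them, toward zero onto $\mathbb G$.

Each $\mathbf x\in\mathcal M$ is within $2a$ of a rounded point. Tokens farther than $3a$ therefore receive total weight $\lesssim e^\Lambda\exp(-5a^2/h_0^2)\lesssim e^{-\Lambda}$. The other tokens have values within $L(4a)^\alpha+e^{-\Lambda}$ of $f(\mathbf x)$. ∎

**Lemma 3 (Localization).** *(i) Let $\nu$ have at most $e^\Lambda$ atoms, each bounded by $R$, with weights in $[e^{-2\Lambda},1]$. For a context from any $f\in\mathcal F$, with probability at least $1-2e^{-13\Lambda}$,*
$$\|\mathrm B_\nu(\mathfrak s)-f\|\lesssim\operatorname{dist}(f,\nu)+\sqrt{\Lambda/n}.$$
*(ii) If $N(u)\le e^\Lambda$ and $nu^2\le\Lambda$, then $\mathbb P(\|\mathrm B_\rho(\mathfrak s)-f\|^2>C_1\Lambda/n)\le4e^{-12\Lambda}$ for a constant $C_1$.*

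*Proof.* (i) Let $g_0$ be a nearest atom and $a=\|g_0-f\|$. By (4) and Markov's inequality, $\varphi_{g_0}/\varphi_f\ge e^{-c_0na^2-13\Lambda}$ except with probability $e^{-13\Lambda}$. Call $g$ far if $\|g-f\|^2\ge C(a^2+\Lambda/n)$. For large $C$, each far atom satisfies
$$\mathbb P\big(\varphi_g/\varphi_f>e^{-c_0na^2-17\Lambda}\big)\le e^{(c_0na^2+17\Lambda)/2-cn\|g-f\|^2}\le e^{-14\Lambda}.$$
Outside these events, far atoms have posterior mass at most $e^{\Lambda+2\Lambda-4\Lambda}=e^{-\Lambda}$. The claim follows.

(ii) Let $\nu$ give unit weight to one task from each cell. By (i), $f$ lies in a ball of radius $C\sqrt{\Lambda/n}$ around $\mathrm B_\nu(\mathfrak s)$ except with probability $2e^{-13\Lambda}$. By Markov's inequality, the true posterior gives this ball mass at least $1-e^{-\Lambda}$, except with probability $2e^{-12\Lambda}$. Its mean is then within $2Re^{-\Lambda}$ of the ball. ∎

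**Lemma 4 (Kernel safeguard).** *For every $\theta$ and $\bar f\in\{f,\mathrm B_\rho(\mathfrak s)\}$,*
$$\mathbb E\|\mathrm T_\theta(\mathfrak s)-\bar f\|^2\lesssim\mathbb E\min\{\|t_\theta(\mathfrak s)-\bar f\|^2,\tau^2\}+e^{-\Lambda}.$$

*Proof.* Fix a query $\mathbf x$ and let $I=[\bar{\mathcal K}(\mathbf x)-\tau,\bar{\mathcal K}(\mathbf x)+\tau]$. We first show $\mathbb P(f(\mathbf x)\notin I)\lesssim e^{-\Lambda}$.

This is trivial if $\tau\ge2R$. Otherwise $nh^d=n^r\gtrsim\Lambda^2$. By Chernoff's bound, at least $cn^r$ inputs lie within $h$ of $\mathbf x$, except with probability $e^{-c\Lambda^2}$. On this event each normalized kernel weight is $O(n^{-r})$, and inputs beyond $h\sqrt{2\Lambda}$ have total weight $O(ne^{-2\Lambda})$. The bias is thus $O(\sqrt\Lambda\,n^{-r/2})$, and the noise is Gaussian with variance $O(n^{-r})$. Their sum exceeds $\tau$ in absolute value with probability at most $2e^{-c\Lambda^2}$.

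Hence $\mathbb E\operatorname{dist}(f(\mathbf x),I)^2\lesssim e^{-\Lambda}$. By conditional Jensen, the same holds for $\bar f$. Finally, at the query,
$$|\mathrm T_\theta-\bar f|\le\min\{|t_\theta-\bar f|,2\tau\}+\operatorname{dist}(\bar f,I).$$
Square and integrate. ∎

## Appendix B. Deferred Proofs

### B.1 Proof of Proposition 2

For (i), use one dictionary that gives unit weight to $Q_\varepsilon g$ for one $g$ from each cell, and apply Lemmas 2 and 3(i). We now prove (ii). Put $\kappa=e^{c_0nu^2}$, and note that $nu^2\le\Lambda$.

**Step 1: rounding the cell masses.** Write $\rho=\sum_k\pi_k\rho_k$, where $\rho_k$ is the conditional law on cell $k$. Let $\beta_k$ be $\log\max(\pi_k,e^{-2\Lambda})$, rounded up onto $\mathbb G$.

Replacing the $\pi_k$ by probabilities proportional to $e^{\beta_k}$ changes $\rho$ by $O(e^{-\Lambda})$ in total variation. The Bayes risk, and the risk of every predictor bounded by $R$, then change by $O(e^{-\Lambda})=O(\varepsilon^2)$. So we may assume $\pi_k\propto e^{\beta_k}$.

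**Step 2: construction.** Let $J$ be the largest integer with $\varepsilon_0:=e^J\varepsilon\le c_*(n\Lambda)^{-1/2}$. Then $0\le J\le\Lambda$. For $0\le j\le J$, put
$$\varepsilon_j=e^{-j}\varepsilon_0,\qquad Q_j=Q_{\varepsilon_j},\qquad M_j=\lceil\kappa(\varepsilon_j/\varepsilon)^2\rceil.$$
Draw $M_j$ independent tasks from each $\rho_k$. Let $\mu_j$ give mass $\pi_k/M_j$ to each draw from cell $k$, and write $Q_i\mu_j$ for its image under $Q_i$. Take
$$\nu_0=Q_0\mu_0,\qquad\nu_{2j-1}=Q_{j-1}\mu_j,\qquad\nu_{2j}=Q_j\mu_j\quad(1\le j\le J).$$
These become dictionaries after rescaling, which does not affect $\mathrm B_{\nu_l}$. Each represents every cell, so $\operatorname{dist}_\theta(f)\le u+C\varepsilon_0$. Since $q\ge2$,
$$|\theta|\lesssim N(u)\sum_jM_j\varepsilon_j^{-q}\lesssim K\varepsilon^{-2}\sum_j\varepsilon_j^{2-q}\lesssim\Lambda K\varepsilon^{-q}.$$
It remains to bound the gap on average over the draws. Expectations below include both the draws and an independent context $\mathfrak s$.

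**Step 3: sampling error.** Let $w(g)=\varphi_g(\mathfrak s)/\varphi_\rho(\mathfrak s)$, and let $\mu^{\mathfrak s}[\psi]=\mu[w\psi]/\mu[w]$ denote posterior expectation under $\mu$. Suppose $\psi(g,\mathfrak s)$ takes values in the unit ball of a Hilbert space. Then
$$\mathbb E\|\mu_j[w\psi]-\rho[w\psi]\|^2\le\sum_k\frac{\pi_k^2}{M_j}\int\frac{\rho_k[\varphi_g^2]}{\varphi_\rho}\le\sum_k\frac{\pi_k}{M_j}\int\rho_k[\varphi_g^2]\,\rho_k[1/\varphi_g]\le\frac\kappa{M_j}.$$
The three steps use independence, then $\varphi_\rho\ge\pi_k\varphi_{\rho_k}$ with Jensen's inequality, then (4). Since $\rho[w]=1$,
$$\mu_j^{\mathfrak s}[\psi]-\rho^{\mathfrak s}[\psi]=\mu_j^{\mathfrak s}[\psi]\,(1-\mu_j[w])+\mu_j[w\psi]-\rho[w\psi].$$
Therefore
$$\big(\mathbb E\|\mu_j^{\mathfrak s}[\psi]-\rho^{\mathfrak s}[\psi]\|^2\big)^{1/2}\le2\varepsilon/\varepsilon_j.\tag{5}$$

**Step 4: truncation.** Define
$$b(g)=g-\mathrm B_\rho(\mathfrak s),\qquad\Delta_i(g)=Q_ig-g,\qquad v_i(g)=\varphi_{Q_ig}(\mathfrak s)/\varphi_g(\mathfrak s).$$
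Then
$$\mathrm B_{Q_i\mu_j}(\mathfrak s)-\mathrm B_\rho(\mathfrak s)=\frac{\mu_j^{\mathfrak s}[v_i(b+\Delta_i)]}{\mu_j^{\mathfrak s}[v_i]}.\tag{6}$$
Call $g$ *good* for $\mathfrak s$ if $\|b(g)\|^2\le C_1\Lambda/n$ and $|v_i(g)-1|\le C\sqrt{n\Lambda}\,\varepsilon_i$ for all $i\le J$. Choose $C$ large, and then $c_*$ so small that the last bound is at most $1/2$.

For the task $f$ that generated $\mathfrak s$,
$$\log v_i(f)=\sum_{m\le n}\Big(\Delta_i(f)(\mathbf x_m)\,\xi_m-\tfrac12\Delta_i(f)(\mathbf x_m)^2\Big).$$
Given $f$ and the inputs, this is Gaussian with mean and variance $O(n\varepsilon_i^2)$. Together with Lemma 3(ii), this gives $\mathbb P(f\text{ is bad})\lesssim e^{-12\Lambda}$ and $\mathbb Ev_i(f)^2\lesssim1$.

For $v\in\{1,v_i\}$ we now have
$$\mathbb E\,\mu_j[wv\mathbf 1_{\rm bad}]=\mathbb E[v(f)\mathbf 1_{\rm bad}(f)]\lesssim e^{-6\Lambda},\qquad\mathbb E\frac1{\mu_j[wv]}\le e^{c_0n(u+C\varepsilon_0)^2}\lesssim e^{2\Lambda}.$$
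To see the second bound, fix the draws. The expectation equals $\int\varphi_\rho^2/\varphi_\nu$, with $\nu=\mu_j$ or $Q_i\mu_j$. Couple $\rho$ and $\nu$ cell by cell, and use joint convexity of $(x,y)\mapsto x^2/y$ and (4).

By Cauchy–Schwarz, the bad share $U_v=\mu_j[wv\mathbf 1_{\rm bad}]/\mu_j[wv]\in[0,1]$ satisfies
$$\mathbb EU_v^2\le\mathbb E\sqrt{U_v}\lesssim e^{-2\Lambda}.$$

Let $(\tilde v_i,\tilde b)$ equal $(v_i,b)$ on good tasks and $(1,0)$ on bad tasks. The right side of (6) is a weighted average of bounded functions, and this substitution changes only the bad terms. It therefore changes (6) by $O(U_1+U_{v_i})$, which has root mean square $O(e^{-\Lambda})$.

**Step 5: telescoping.** After truncation, (6) equals $\mu_j^{\mathfrak s}[\tilde b]+G_i(\mu_j)$, where
$$G_i(\mu)=\frac{\mu^{\mathfrak s}[\tilde v_i\Delta_i+(\tilde v_i-1)\tilde b]-\mu^{\mathfrak s}[\tilde v_i-1]\,\mu^{\mathfrak s}[\tilde b]}{1+\mu^{\mathfrak s}[\tilde v_i-1]}.$$
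The denominator is at least $1/2$. Also $\sup\|\Delta_i\|\lesssim\varepsilon_i$ and $\sup|\tilde v_i-1|\cdot\sup\|\tilde b\|\lesssim\Lambda\varepsilon_i$. Thus $\|G_i(\mu)\|\lesssim\Lambda\varepsilon_i$. Applying (5) to each posterior expectation in $G_i$ gives
$$\big(\mathbb E\|G_i(\mu_j)-G_i(\rho)\|^2\big)^{1/2}\lesssim\Lambda\varepsilon_i\,\varepsilon/\varepsilon_j\lesssim\Lambda\varepsilon\qquad(j=i,\ i+1).\tag{7}$$

Up to an error of root mean square $O(\Lambda e^{-\Lambda})$, the difference $\sum_l(-1)^l\mathrm B_{\nu_l}-\mathrm B_\rho$ equals
$$\mu_0^{\mathfrak s}[\tilde b]+\sum_{i=0}^{J-1}\big(G_i(\mu_i)-G_i(\mu_{i+1})\big)+G_J(\mu_J).$$
We bound these terms in root mean square. The last is $O(\Lambda\varepsilon)$, and the sum is $O(\Lambda^2\varepsilon)$ by (7). For the first, $\rho^{\mathfrak s}[b]=0$ implies that $\rho^{\mathfrak s}[\tilde b]=-\rho^{\mathfrak s}[b\mathbf 1_{\rm bad}]$ is $O(e^{-6\Lambda})$. By (5), $\mu_0^{\mathfrak s}[\tilde b]$ differs from it by $O(\sqrt{\Lambda/n}\,\varepsilon/\varepsilon_0)=O(\Lambda\varepsilon)$.

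Projection onto $[-R,R]$ cannot increase the error. Hence some realization of the draws has $\mathcal E(t_\theta)\lesssim\Lambda^4\varepsilon^2$. ∎

### B.2 Proof of Proposition 3

Consider one training task and drop the index $\gamma$. Put $b=f-\bar f$ and $\delta_\theta=t_\theta(\mathfrak s)-\bar f$. Define
$$X_\theta=\mathcal L(t_\theta(\mathfrak s))-\mathcal L(\bar f),\qquad Y_\theta=\max_l\min_{g\in\operatorname{supp}\nu_l}\mathcal L(g)-\Lambda^2-\mathcal L(\bar f),\qquad Z_\theta=\max(X_\theta,Y_\theta).$$
Then $\hat\theta$ minimizes $\sum_\gamma Z^\gamma_\theta+D\Lambda^3|\theta|$. With $C_2$ a large constant, set
$$\eta=\frac1{8C_1\Lambda},\qquad\varrho=\frac{C_2\Lambda}{\sqrt n},\qquad\psi_\theta(f)=(\operatorname{dist}_\theta(f)-\varrho)_+^2,\qquad V_\theta=\mathbb E\big[1-e^{-\eta n\|\delta_\theta\|^2/4}\big].$$
Let $E$ be the event that both $\|b\|^2\le C_1\Lambda/n$ and $\mathbb P(\|b\|^2>C_1\Lambda/n\mid\mathfrak s)\le e^{-2\Lambda}$. This event is certain when $\bar f=f$. Otherwise, Lemma 3(ii) and Markov's inequality give $\mathbb P(E^c)\lesssim e^{-10\Lambda}$.

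**Step 1: an exponential inequality.** We claim that for every $\theta\in\Theta_P$,
$$\mathbb E\big[\mathbf 1_E\exp(-\eta Z_\theta+\eta n\psi_\theta(f)/10)\big]\le\exp(-V_\theta+C/\Gamma).\tag{8}$$

Condition on $(f,\mathfrak s)$. Let $g$ be bounded by $R$, and put $\delta=g-\bar f$. One query contributes $\delta^2-2\delta(b+\xi)$ to $\mathcal L(g)-\mathcal L(\bar f)$. Integrating the exponential of $-\eta$ times this contribution over $\xi$ gives $e^z$, where $z=-\eta\delta^2+2\eta\delta b+2\eta^2\delta^2$. Since $|z|\lesssim\eta|\delta|$ and $\eta$ is small,
$$e^z\le1+z+z^2\le1-\eta\delta^2/2+2\eta\delta b.$$
The queries are independent, so
$$\mathbb E\big[e^{-\eta(\mathcal L(g)-\mathcal L(\bar f))}\mid f,\mathfrak s\big]\le\exp\big(-\tfrac12\eta n\|\delta\|^2+2\eta n\langle\delta,b\rangle\big).\tag{9}$$

*Tasks with $\operatorname{dist}_\theta(f)\le\varrho$.* Here $\psi_\theta=0$, and we use $Z_\theta\ge X_\theta$. Let $\tilde b=b\mathbf 1\{\|b\|^2\le C_1\Lambda/n\}$, which equals $b$ on $E$. Since $\mathbb E[b\mid\mathfrak s]=0$, contexts satisfying the second condition of $E$ have $\|\mathbb E[\tilde b\mid\mathfrak s]\|\le2Re^{-2\Lambda}$. For such contexts and $\bar f=\mathrm B_\rho(\mathfrak s)$, Hoeffding's lemma gives
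$$\mathbb E\big[e^{2\eta n\langle\delta_\theta,\tilde b\rangle}\mid\mathfrak s\big]\le\exp\big(C/\Gamma+2\eta^2nC_1\Lambda\|\delta_\theta\|^2\big)=\exp\big(C/\Gamma+\tfrac14\eta n\|\delta_\theta\|^2\big).$$
When $\bar f=f$, the cross term in (9) is zero. In both cases these tasks contribute at most $e^{C/\Gamma}(1-V_\theta)$ to (8).

*Tasks with $a:=\operatorname{dist}_\theta(f)>\varrho$.* Use $Z_\theta\ge Y_\theta$ and a dictionary whose atoms are all at distance at least $a$ from $f$. On $E$ we have $\|b\|\le a/10$, so for each of these atoms the right side of (9) is at most $e^{-\eta na^2/5}$. Summing over atoms and using $\psi_\theta\le a^2$, these tasks contribute at most
$$\exp(\Lambda+\eta\Lambda^2-\eta n\varrho^2/10)\le e^{-\Lambda}.$$
Adding the two contributions proves (8).

**Step 2: the loss of $\theta^*$.** Orthogonality gives $\mathbb EX_{\theta^*}=n\,\mathbb E\|\delta_{\theta^*}\|^2$. Write $Y_{\theta^*}-X_{\theta^*}+\Lambda^2=A_1+A_2$, where
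$$A_1=\max_l\min_{g\in\operatorname{supp}\nu_l}\mathcal L(g)-\mathcal L(f),\qquad A_2=\mathcal L(f)-\mathcal L(t_{\theta^*}(\mathfrak s)).$$
By (4), $\mathbb Ee^{A_1/2}\le(2\Lambda+1)e^{c_0n\bar u^2}$. Also $\mathbb Ee^{A_2/2}=1$, since $e^{A_2/2}$ is a likelihood ratio. Jensen and Cauchy–Schwarz give
$$\mathbb E(Y_{\theta^*}-X_{\theta^*})_+\le4\log\big(1+(2\Lambda+1)e^{c_0n\bar u^2/2-\Lambda^2/4}\big)\lesssim e^{-\Lambda}+n\bar u^2\mathbf 1\{n\bar u^2>\Lambda^{3/2}\}.$$
Hence $\mathbb EZ_{\theta^*}\lesssim n\Xi$.

**Step 3: the minimizer.** Let $\mathbf E$ be the event that $E$ holds for every training task, and put
$$\bar\psi_\theta=\frac1\Gamma\sum_\gamma\psi_\theta(f^\gamma),\qquad W_\theta=\Gamma V_\theta+\frac{\eta n\Gamma}{10}\bar\psi_\theta-\eta\Big(\sum_\gamma Z_\theta^\gamma+D\Lambda^3|\theta|\Big).$$
By independence, (8) and the count in Lemma 1,
$$\mathbb E[\mathbf 1_{\mathbf E}W_{\hat\theta}]\le\sum_\theta\mathbb E[\mathbf 1_{\mathbf E}e^{W_\theta}]\lesssim\sum_{k\ge1}e^{CD\Lambda k-\eta D\Lambda^3k}\lesssim1.$$
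By minimality, the parenthesis in $W_{\hat\theta}$ is at most its value at $\theta^*$. Removing the indicator from that value changes its expectation by $O(1)$, because $\mathbb EZ_{\theta^*}^2\lesssim n^2$ and $\mathbb P(\mathbf E^c)\lesssim e^{-9\Lambda}$. Divide by $\eta n\Gamma$ and use Step 2 to obtain
$$\mathbb E\Big[\mathbf 1_{\mathbf E}\Big(\frac\Lambda nV_{\hat\theta}+\bar\psi_{\hat\theta}\Big)\Big]\lesssim\Xi.\tag{10}$$

**Step 4: a new task.** Fix $\theta\in\Theta_P$ and put $z(f)=(\operatorname{dist}_\theta(f)-2\varrho)_+$. Apply Lemma 3(i) to each dictionary. Since the signs $(-1)^l$ sum to one and $\|b\|\le\varrho$ on $E$, we have $\|\delta_\theta\|\lesssim\Lambda(\varrho+z(f))$ except with probability $O(e^{-\Lambda})$. Considering $z(f)\ge\varrho$ and $z(f)<\varrho$ separately gives
$$\|\delta_\theta\|^2\lesssim\frac{\Lambda^4}n\big(1-e^{-\eta n\|\delta_\theta\|^2/4}\big)+\Lambda^2z(f)^2.\tag{11}$$

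Call a cell of diameter at most $u$ *rare* if its mass $\pi_k$ is below $16\Lambda/\Gamma$. By Chernoff's bound, with probability at least $1-e^{-\Lambda}$, every other cell contains at least $\Gamma\pi_k/2$ training tasks. If $f$ and $f^\gamma$ share a cell, then $z(f)\le\psi_\theta(f^\gamma)^{1/2}+(u-\varrho)_+$. Averaging within cells gives, on this event and simultaneously for all $\theta$,
$$\mathbb E_f\big[z(f)^2\,\mathbf 1\{f\text{ is not in a rare cell}\}\big]\le4\bar\psi_\theta+2(u-\varrho)_+^2.\tag{12}$$
Moreover, $(u-\varrho)_+^2\le\Xi$.

Rare cells contribute to the minimum in Lemma 4 at most
$$\tau^2\min\{1,16\Lambda N(u)/\Gamma\}\lesssim\Lambda^3\big(N(u)/(n\Gamma)\big)^r.$$
Combining this with Lemma 4 and (10)–(12) proves the claim. All exceptional events contribute $O(e^{-\Lambda})\lesssim\Xi$. ∎

### B.3 A Family of Hard Task Distributions

For $0<\varepsilon\le1$, put $a=\varepsilon^{1/\alpha}$ and take a maximal $2a$-separated set $\mathbf z_1,\dots,\mathbf z_m$ in $\mathcal M$. Define
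$$\chi_j(\mathbf x)=\tfrac14\min(L,R,1)\,(a-|\mathbf x-\mathbf z_j|)_+^\alpha,\qquad f_{\varepsilon,\omega}=\sum_j\omega_j\chi_j\quad(\omega\in[-1,1]^m).$$
No two bumps are nonzero at the same point. Assumption 1 gives $m\asymp\varepsilon^{-q}$ and $\|\chi_j\|^2\asymp\varepsilon^2/m$. Also $\|f_{\varepsilon,\omega}\|_\infty\le\varepsilon/4$, and the sum of any two such functions, at any two scales, lies in $\mathcal F$.

We use one consequence of Pinsker's inequality. If $\omega$ is a uniform sign and $\hat\omega$ is computed from an observation $W$, then
$$\mathbb E(\hat\omega-\omega)^2\ge1-\mathbb E\big(\mathbb E[\omega\mid W]\big)^2\ge1-2I(\omega;W),\tag{13}$$
where $I$ denotes mutual information.

**Lemma 5.** *There is $c_1\in(0,1)$ with the following property. Suppose $\Delta\le c_1$, $0<\varepsilon\le c_1\Delta$, the integer $K$ satisfies $1\le K\le\exp(c_1\Delta^{-q})$, and*
$$\frac{\min\{P,\ n\Gamma\varepsilon^2\}}K+n\varepsilon^2\le c_1\varepsilon^{-q}.\tag{14}$$
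*Then for every $P$-bit learner $\tilde{\mathrm T}$ there is $\rho$, uniform on a set of $K$ tasks of diameter at most $\Delta$, with*
$$\mathbb E\,\mathcal E(\tilde{\mathrm T})\ge c_1\varepsilon^2-(K-1)e^{-c_1n\Delta^2}.$$

*Proof.* For $m\ge8$, there are at least $2^{m/8}$ sign vectors with pairwise Hamming distance at least $m/8$ (Tsybakov, 2009, Lemma 2.9). At scale $\Delta$, they give functions $g_1,\dots,g_K$ of the form $f_{\Delta,\omega}$ that are $c\Delta$-separated.

Draw independent uniform sign vectors $\omega_1,\dots,\omega_K$ at scale $\varepsilon$. Let $\rho_\omega$ be uniform on the tasks $f_k=g_k+f_{\varepsilon,\omega_k}$. For small $c_1$, these tasks are $c\Delta/2$-separated and have diameter at most $\Delta$. By (4), maximum likelihood among them errs with probability at most $(K-1)e^{-c_1n\Delta^2}$. This also bounds the Bayes risk.

Let $\mathfrak s_k$ be a new context from $f_k$. Comparing with the law at $\omega=0$, and using convexity of relative entropy, gives
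$$I(\omega;\mathfrak S)\le n\Gamma\varepsilon^2,\qquad I(\omega_k;\mathfrak s_k)\le n\varepsilon^2.$$
Also $I(\omega;\tilde{\mathrm T})\le\min\{P,I(\omega;\mathfrak S)\}$. The signs are independent, and $\tilde{\mathrm T}$ and $\mathfrak s_k$ are independent given $\omega_k$. Hence
$$\sum_{k,j}I(\omega_{kj};\tilde{\mathrm T},\mathfrak s_k)\le\sum_k\big[I(\omega_k;\tilde{\mathrm T})+I(\omega_k;\mathfrak s_k)\big]\le\min\{P,n\Gamma\varepsilon^2\}+Kn\varepsilon^2\le\frac{Km}4,$$
where $m$ is the number of bumps at scale $\varepsilon$.

Put $\hat\omega_{kj}=\langle\tilde{\mathrm T}(\mathfrak s_k)-g_k,\chi_j\rangle/\|\chi_j\|^2$. By Bessel's inequality and (13), the risk averaged over $\omega$ is at least
$$\frac1K\sum_{k,j}\|\chi_j\|^2\,\mathbb E(\hat\omega_{kj}-\omega_{kj})^2\gtrsim\varepsilon^2.$$
Choose $\omega$ with at least the average risk, and subtract the Bayes risk. ∎

### B.4 Proof of Theorem 2

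**Upper bound.** Taking $u=n^{-1/2}$ gives $K_n\lesssim n^{p/2}$, so Theorem 1 yields the first and third entries of (1). Now let $u^2$ equal the second entry, which we may assume is at most one. Direct substitution gives $\Phi(u^{-p})\le2u^2$. If $u\ge n^{-1/2}$, use the second bound of Theorem 1. Otherwise, use $\Phi(K_n)\lesssim\Phi(u^{-p})$.

**Lower bound.** Put $\varepsilon_0^2=\Psi/2$. The three entries of (1) imply
$$n\varepsilon_0^{2+q}\le1,\qquad\min\{P\varepsilon_0^q,\ n\Gamma\varepsilon_0^{2+q}\}\le\min\{\varepsilon_0^{-p},\ n^{p/2}\}.\tag{15}$$
Fix $\Delta_p\le c_1$ such that $\Delta^{-p}\le\exp(c_1\Delta^{-q})$ for all $\Delta\le\Delta_p$. For constants $A\ge1$ and $c_2\le c_1\Delta_p$, set
$$\varepsilon=c_2\Lambda^{-p/(2q)}\varepsilon_0,\qquad\Delta'=\max\{\varepsilon/c_1,\ A\sqrt{\Lambda/n}\}.$$
If $\Delta'\le\Delta_p$, take $\Delta=\Delta'$ and $K=\lfloor\Delta^{-p}\rfloor$. Otherwise, take $\Delta=\Delta_p$ and $K=1$. In both cases,
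$$K\gtrsim A^{-p}\Lambda^{-p/2}\min\{\varepsilon_0^{-p},n^{p/2}\}.$$
By (15), condition (14) holds with $c_2=cA^{-p/q}$ for a small constant $c$.

The distribution from Lemma 5 has $N(u)\le K\le u^{-p}$ for $u<\Delta$, and $N(u)=1$ otherwise. It therefore belongs to $\mathcal P_p$. The subtracted term in that lemma is either zero or at most $n^{p/2}e^{-c_1A^2\Lambda}$. Since $\Psi\ge1/(n\Gamma)$ and $c_2$ decays only polynomially in $A$, this is at most $c_1\varepsilon^2/2$ for a large constant $A$. The gap is thus at least $c\Lambda^{-p/q}\Psi$. ∎

### B.5 Proof of Theorem 3

(i) Apply Lemma 5 with
$$\Delta=c_1n^{-r/2},\qquad\varepsilon=c_2\Delta,\qquad K=\lfloor\exp(cn^{1-r})\rfloor,\qquad c\le c_1^3/2.$$
Since $\min(\Gamma,P)\le K$, the left side of (14) is at most $1+2n\varepsilon^2$, so (14) holds for small $c_2$. The subtracted term is at most $\exp(-c_1^3n^{1-r}/2)$. This is below $c_1\varepsilon^2/2$ once $n$ exceeds a constant $n_0$. Decrease $c$ so that $K=1$ for $n\le n_0$, in which case the term vanishes.

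(ii) The classical entropy bound $\log N(u)\lesssim u^{-q}$ holds for $u\le1$. Indeed, record $f$ to accuracy $2^{-j\alpha}$ on a $2^{-j}$-net of size $O(2^{jd})$, for successive $j$, until $2^{-j\alpha}\le cu$. Given one level, each value at the next has $O(1)$ possibilities.

Taking $u=n^{-r/2}$ gives $K_n\le\exp(Cn^{1-r})$, and Theorem 1 gives the upper bound. For the lower bound, use Lemma 5 with $K=1$, $\Delta=c_1$ and $\varepsilon^2=c\min\{n^{-r},\Phi(1)\}$. ∎

### B.6 Proof of Proposition 1

Let $\varepsilon=cn^{-1/(2+\min(p,q))}$, and take the $m$ bumps at this scale. Let $K$ be the largest power of two not exceeding $\min(m,\varepsilon^{-p})$. For small $c$, we have $n\varepsilon^2\le K/4$. Split the bumps into $K$ groups of nearly equal size, with sums $F_1,\dots,F_K$. These functions are orthogonal, and $\|F_i\|^2\asymp\varepsilon^2/K$.

Let $\rho$ be the law of $\sum_i\omega_iF_i$ when $\omega$ is a uniformly chosen row of a $K\times K$ Hadamard matrix. Let $\rho'$ be its law when $\omega$ is uniform on $\{\pm1\}^K$.

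The risk of a kernel predictor at a fixed $\omega$ is a quadratic form in $\omega$ plus a constant. Both laws have $\mathbb E\,\omega\omega^\top=I_K$, so the predictor has the same risk under $\rho$ and $\rho'$. Under $\rho'$, we have $\sum_iI(\omega_i;\mathfrak s)\le n\varepsilon^2\le K/4$. By Bessel's inequality and (13), this common risk is at least $c\varepsilon^2$.

Distinct Hadamard rows differ in half their entries, so the tasks of $\rho$ are $c\varepsilon$-separated. By (4), the Bayes risk under $\rho$ is at most $Ke^{-cn\varepsilon^2}=o(\varepsilon^2)$. Finally, $\rho\in\mathcal P_p$, because its support has at most $\varepsilon^{-p}$ points and diameter at most $\varepsilon$. ∎
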